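# BOUNDARY VALUES OF NEURAL NETWORKS HAVING WIDTH EQUAL TO THE INPUT DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Network functions with monotonic activation and width at most the input dimension $n$ obey a maximum principle (Beise & Dias Da Cruz, 2020). We study the corresponding Dirichlet problem: on which smooth bounded domains can their boundary values be prescribed up to arbitrarily small error? We prove that, for every continuous monotonic activation, both the domain and its complement in $\mathbb R^n\cup\{\infty\}$ must be contractible. For leaky ReLU and $n\neq4$, this condition is also sufficient. In that case, the closed connected hypersurfaces that admit universal approximation are, up to homeomorphism, exactly the homology spheres.

## 1 INTRODUCTION

Deep ReLU networks of width $n+1$ approximate every continuous function on every compact subset of $\mathbb R^n$, whereas width $n$ is insufficient for all continuous monotonic activations (Hanin & Sellke, 2017; Johnson, 2018). Beise & Dias Da Cruz (2020) explain this failure by a maximum principle. They then compare narrow networks with harmonic functions, and show that boundary values do not determine a network uniquely.

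In this work, we take up the other half of that comparison, the existence of a network with given boundary values. For harmonic polynomials the maximum principle is the only obstacle: they are dense in the continuous functions on the boundary of a smooth bounded domain exactly when this boundary is connected (see Gardiner, 1995). For narrow networks the answer turns out to depend on the homotopy type of the domain, and also on that of its exterior.

We use the following notation. Let $n\geq2$ and $m=n-1$. By $\mathcal{NN}_\sigma(n)$ we denote the set of functions
$$F=\ell_L\circ\sigma\circ\ell_{L-1}\circ\dots\circ\sigma\circ\ell_1:\mathbb R^n\to\mathbb R,$$
where the depth $L$ is arbitrary, the $\ell_j$ are affine maps between spaces of dimension at most $n$, and $\sigma$ acts element wise. A *leaky ReLU* is the function $\sigma_\alpha$ with $\sigma_\alpha(t)=t$ for $t\geq0$ and $\sigma_\alpha(t)=\alpha t$ for $t<0$, where $\alpha>0$, $\alpha\ne1$ is fixed. A compact set $M$ *admits universal approximation* if $\mathcal{NN}_\sigma(n)$ is dense in $C(M,\mathbb R)$ for the uniform norm.

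Throughout, $D\subset\mathbb R^n$ is a bounded connected open set with smooth boundary, $S^n=\mathbb R^n\cup\{\infty\}$, and
$$M=\partial D,\qquad A=\overline D,\qquad B=S^n\setminus D.$$
The interior of a set $X$ is $X^\circ$, and $X\Subset Y$ means $X\subset Y^\circ$. Homology has integer coefficients. A *homology sphere* is a closed manifold with the homology of a sphere.

## 2 RELATED WORK

The classical obstructions at width $n$ come from one set enclosing another (Hanin & Sellke, 2017; Johnson, 2018). In our setting they show that $M$ must be connected (Beise & Dias Da Cruz, 2020, Corollary 1). The latter work also asks whether the round sphere admits universal approximation. Ren & Lim (2026) show that two manifolds with non-zero linking number cannot be separated at width $n$. This excludes a torus in $\mathbb R^3$, but not the standard $S^1\times S^2\subset\mathbb R^4$, see Example 1. On the positive side, leaky ReLU networks of width $n$ approximate flow maps (Duan et al., 2022) and diffeomorphisms of $\mathbb R^n$ (Hwang, 2023).

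In topology, Agol & Freedman (2019) obstruct the exact realization of a Morse function on a 3-manifold as a coordinate of an embedding in $\mathbb R^4$. The Mayer–Vietoris splitting of sublevel sets from which we start appears, over a field, in Edelsbrunner & Kerber (2012). Ordered Morse complexes were used to obstruct extensions without critical points by Barannikov (1994) and, over the integers, by Seigneur (2018). In those two works the normal derivative is prescribed, while we prescribe only approximate values. Our construction of balls follows McMillan (1964), and our use of commutators is inspired by Stallings (1965).

This paper contributes the following.

1. For every continuous monotonic activation, universal approximation on $M$ forces $A$ and $B$ to be contractible.
2. For leaky ReLU and $n\ne4$ the converse holds. This gives a complete characterization, which includes many hypersurfaces that are not simply connected.

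## 3 CONTRACTIBILITY PRINCIPLE

**Theorem 1.** *Let $\sigma$ be continuous and monotonic. If $M$ admits universal approximation by $\mathcal{NN}_\sigma(n)$, then $A$ and $B$ are contractible. In particular, $M$ is a homology sphere.*

The next example shows that linking numbers do not account for this result.

**Example 1.** *Let $D$ be a tubular neighbourhood of a round $S^p\subset\mathbb R^n$, where $1\le p\le m-1$ and $2p\neq m$. By Theorem 1, $M=S^p\times S^{m-p}$ does not admit universal approximation. Now take two disjoint cycles in $M$ whose dimensions are positive and add up to $m$. One of them has dimension different from $p$, so it bounds in $D$ after being pushed inside. Their linking number is therefore zero.*

We call $F$ a *height function* if it is the first coordinate of a homeomorphism of $\mathbb R^n$. For $\sigma$ as in Theorem 1, every element of $\mathcal{NN}_\sigma(n)$ is a locally uniform limit of height functions, as in Johnson (2018). Indeed, pad all layers to width $n$, perturb the weight matrices to have full rank, and replace $\sigma(t)$ by the homeomorphism $\sigma(t)\pm\delta t$.

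Fix a height function $F$, and let $M_t,A_t,B_t$ be the intersections of $M,A,B$ with $\{F<t\}$. The manifolds $A_t$ and $B_t$ have common boundary $M_t$, and their union is contractible. For $s\le t$, the Mayer–Vietoris sequence thus shows that the inclusions induce an isomorphism
$$H_*(M_t,M_s)\cong H_*(A_t,A_s)\oplus H_*(B_t,B_s).\tag{1}$$
Let $e$ be the idempotent on the left-hand side that projects onto the first summand. It commutes with the maps induced by inclusions and with connecting homomorphisms. Absolute groups are covered by taking $s$ very negative. A class $x\in H_j(M_t)$, $j\geq1$, vanishes in $A_t$ if and only if $ex=0$, and in $B_t$ if and only if $ex=x$.

Next let $f\in C(M,\mathbb R)$ satisfy $|F-f|<1$ on $M$, and put $N_t=\{f\le t\}$. Then
$$N_{t-2}\subset M_{t-1}\subset N_t\subset M_{t+1}\subset N_{t+2}.\tag{2}$$
We call $t$ *quiet* if the inclusions $N_{t-2}\subset N_t\subset N_{t+2}$ are homotopy equivalences.

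**Proposition 1.** *For quiet $s\le t$, there is a unique idempotent $e$ on $H_*(N_t,N_s)$ that is compatible with the maps*
$$H_*(M_{t-1},M_{s-1})\xrightarrow{\ \rho\ }H_*(N_t,N_s)\xrightarrow{\ \iota\ }H_*(M_{t+1},M_{s+1}).$$
*These idempotents commute with the maps induced by inclusions and with connecting homomorphisms.*

*Proof.* By (2), $\rho$ is surjective and $\iota$ is injective. Hence $\ker\rho=\ker\iota\rho$ is invariant under $e$, and $e$ descends along $\rho$. All the asserted identities can be checked after composing with the surjection $\rho$. $\square$

**Proposition 2.** *Let $s$ be quiet, and let $\gamma\subset N_{s-2}$ be an embedded circle that is a deformation retract of $N_s$. Then $e=0$ or $e=1$ on $H_1(N_s)\cong\mathbb Z$. If $e=0$, then $\gamma$ is null-homologous in $A_{s+1}$ and null-homotopic in $A$. If $e=1$, the same holds with $B$ in place of $A$.*

*Proof.* The two cases are symmetric, so let $e=0$. The first assertion follows from $e\iota[\gamma]=0$.

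Since $\rho e=0$, the homomorphism $\rho:H_1(M_{s-1})\to H_1(N_s)$ factors through $H_1(B_{s-1})$. The space $N_s$ is homotopy equivalent to a circle, so homotopy classes of maps from a manifold into $N_s$ correspond to homomorphisms on $H_1$. By homotopy extension, the inclusion $M_{s-1}\to N_s$ therefore extends to a map $B_{s-1}\to N_s\subset A$. Together with the inclusion of $A_{s-1}$, this gives a map $\{F<s-1\}\to A$ that fixes $\gamma$. Its domain is contractible, so $\gamma$ is null-homotopic in $A$. $\square$

The central step is the construction of a function whose sublevel sets allow only trivial splittings.

**Proposition 3.** *Let $W$ be a compact connected orientable smooth manifold of dimension $m\geq3$ with exactly two boundary components $\partial_\pm W$. There are $T\in10\mathbb N$ and a Morse function $g:W\to[0,T]$ with $g^{-1}(0)=\partial_-W$, $g^{-1}(T)=\partial_+W$ and critical values $5,15,\dots,T-5$ such that the following holds.*

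*Let idempotents $e$ be given on the groups $H_j(\{g\le t\},\{g\le s\})$, for all $j$ and all $s\le t$ in $\{0,10,\dots,T\}$. If they commute with the maps induced by inclusions and with connecting homomorphisms, then either $e=0$ on all of $H_*(W,\partial_-W)$, or $e=1$ on all of it.*

*Proof.* We use elementary handle theory (Milnor, 1965). Choose a handle decomposition of $W$ on $\partial_-W$, ordered by index and without handles of index $0$ or $m$. Insert a cancelling pair of indices $(j,j+1)$ for each $1\le j\le m-2$. Let $W^j$ consist of a collar of $\partial_-W$ and the handles of index at most $j$. The group $C_j=H_j(W^j,W^{j-1})$ is free on the $j$-handles, of rank $r_j\geq1$ for $1\le j\le m-1$. For $1\le j\le m-2$, the cancelling pair makes $\partial:C_{j+1}\to C_j$ non-zero modulo every prime.

Handle slides realize all elementary changes of basis in $C_j$, and hence all of $SL_{r_j}(\mathbb Z)$, without changing the $W^i$. For $2\le j\le m-2$ this is Milnor (1965, Theorem 7.6). For $j=1$, one moves a foot of a handle through the connected manifold $\partial_-W$ and across another handle, in either direction. For $j=m-1$, one turns $W$ upside down.

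Assign distinct primes $p$ to the triples $(j,a,b)$ with $1\le j\le m-2$, $1\le a\le r_j$ and $1\le b\le r_{j+1}$. By Gaussian elimination over $\mathbb F_p$, there are changes of basis of determinant one after which the matrix of $\partial:C_{j+1}\to C_j$ satisfies
$$\partial_{ab}\not\equiv0,\qquad \partial_{a'b}\equiv\partial_{ab'}\equiv0\pmod p\qquad(a'\ne a,\ b'\neq b).\tag{3}$$
For a finite set of primes, $SL_r(\mathbb Z)\to\prod_pSL_r(\mathbb F_p)$ is surjective, by the Chinese remainder theorem applied to elementary matrices. After handle slides, (3) therefore holds for all triples at once. Let $g$ be a Morse function that attaches the resulting handles one at a time, ordered by index and then as in the bases.

The given idempotents define a chain map $e$ of $C_*$. The span of the first $a$ handles in $C_j$ is the image of $H_j(\{g\le t\},W^{j-1})$ for some $t\in10\mathbb N$. Hence the matrix $e^j$ of $e$ on $C_j$ is triangular, and its diagonal entries lie in $\{0,1\}$. By (3), the entry $(a,b)$ of the equation $e\partial=\partial e$ reads
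$$e^j_{aa}\,\partial_{ab}\equiv\partial_{ab}\,e^{j+1}_{bb}\pmod p.$$
Thus $e^j_{aa}=e^{j+1}_{bb}$ for all $j,a,b$, so all diagonal entries in all degrees coincide. One of the idempotents $e$ and $1-e$ on $C_*$ is then nilpotent, and hence zero. Finally, $H_j(W^j,\partial_-W)$ injects into $C_j$ and surjects onto $H_j(W,\partial_-W)$, and both maps commute with $e$. $\square$

*Proof.* (Theorem 1) If $M$ were disconnected, one component would enclose the others, which the maximum principle excludes. Hence $M$, $A$ and $B$ are connected. For $n=2$, the Schoenflies theorem finishes the proof. For $n\geq 3$ we use that, by assumption, every $f\in C(M,\mathbb R)$ has a height function $F$ with $|F-f|<1$ on $M$.

Let $n=3$. Then $H_1(M)\cong H_1(A)\oplus H_1(B)$, and both summands have rank equal to the genus. If the genus is positive, choose a primitive class with two non-zero components and represent it by an embedded circle $\gamma$. Proposition 2, applied with $f=\kappa\operatorname{dist}(\cdot,\gamma)-3$, $\kappa$ large and $s=0$, gives a contradiction. So $M$ is a sphere, and $A,B$ are balls by Alexander's theorem.

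Now let $n\geq4$. Let $X,X'\subset M$ be disjoint closed tubular neighbourhoods of two points or of two circles, with radial coordinate $r\in[0,1]$. Apply Proposition 3 to $W=\overline{M\setminus(X\cup X')}$ with $\partial_-W=\partial X$, and set
$$f=-5(1-r)\ \text{ on }X,\qquad f=g\ \text{ on }W,\qquad f=T+5(1-r)\ \text{ on }X'.$$
All multiples of $10$ are quiet. Choose $F$ for this $f$. By excision and Propositions 1 and 3, there is $\lambda\in\{0,1\}$ with
$$e=\lambda\quad\text{on }H_*(N_T,N_0).\tag{4}$$

*Step 1: two points.* For $1\le j\le m-1$ we have $H_j(N_T,N_0)\cong H_j(N_T)\cong H_j(M)$. For large $t$ we have $N_t=M_t=M$ and $A_t=A$. By (4), the map $H_j(M)\to H_j(A)$ is thus zero for all these $j$, or injective for all of them. In this range $H_j(M)\cong H_j(A)\oplus H_j(B)$, so one of $A,B$ has no homology in degrees $1,\dots,m-1$. Since both are connected, Alexander duality shows that both are acyclic. Hence $M$ is a homology sphere.

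*Step 2: two circles.* Represent an arbitrary free homotopy class of loops in $M$ by an embedded circle $\gamma$. Let $\gamma'$ be a parallel copy, chosen with linking number zero in $M$ if $m=3$. Take $X,X'$ around $\gamma,\gamma'$. Then $\gamma$ is null-homologous in $M\setminus\gamma'$, so $H_j(N_0)\to H_j(N_T)$ vanishes for $j\geq1$. By (4) and the exact sequence of the pair, $e=\lambda$ on both $H_1(N_0)$ and $H_{m-2}(N_T)$.

Assume $\lambda=0$; otherwise exchange $A$ and $B$ in what follows. By Proposition 2, $\gamma$ is null-homotopic in $A$. Moreover, a meridian $(m-2)$-sphere $\mu\subset\partial X'$ of $\gamma'$ bounds a chain $c$ in $A\cap\{F<T+1\}$.

Apply Proposition 2 to $-F$, $-f$, $\gamma'$ and $s=-T-2$. In its first case, $\gamma'$ bounds a chain $c'$ in $A\cap\{F>T+1\}$, which is disjoint from $c$. But $\gamma'$ also bounds a chain $c''$ in $M$, and $c''$ meets $\mu$ with intersection number $\pm1$. The cycle $c'-c''$ in $A$ then has intersection number $\pm1$ with the relative cycle $c$, contradicting $H_2(A)=0$. So the second case holds, and $\gamma'$ is null-homotopic in $B$.

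Every loop in $M$ is therefore null-homotopic on both sides. Van Kampen's theorem gives $\pi_1(A)*\pi_1(B)=\pi_1(S^n)=1$. Being simply connected and acyclic, $A$ and $B$ are contractible. $\square$

## 4 APPROXIMATION PROPERTIES ON HOMOLOGY SPHERES

Contractible manifolds need not be balls, so Theorem 1 leaves room for many hypersurfaces besides spheres. We now show that there is no further obstruction.

**Theorem 2.** *Let $\sigma$ be a leaky ReLU and $n\neq4$. Then $M$ admits universal approximation by $\mathcal{NN}_\sigma(n)$ if and only if $A$ and $B$ are contractible. For $n=4$, it does so whenever $A$ is a smooth ball.*

**Corollary 1.** *Let $\sigma$ be a leaky ReLU and $n\ne4$. A closed connected smooth $(n-1)$-manifold is homeomorphic to a smooth hypersurface of $\mathbb R^n$ that admits universal approximation if and only if it is a homology sphere. For $n\geq6$, every finitely presented group $G$ with $H_1(G)=H_2(G)=0$ is the fundamental group of such a hypersurface.*

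*Proof.* (Corollary 1) Necessity is Theorem 1, and for $n\le3$ homology spheres are spheres. For $n\geq5$, every smooth homology $(n-1)$-sphere is homeomorphic to the boundary of a compact contractible smooth manifold $A$, and for $n\ge6$ all the stated groups occur (Kervaire, 1969). The double of $A$ is simply connected and bounds the contractible manifold $A\times[0,1]$. By the h-cobordism theorem it is diffeomorphic to $S^n$, and Theorem 2 applies. $\square$

**Example 2.** *The position of the domain matters. Let $n\geq5$. Following Newman (1948), embed in $S^n$ a finite acyclic 2-complex that is not simply connected, such as the presentation complex of $\langle x,y\mid x^3=y^5=(xy)^2\rangle$. Let $B$ be a smooth regular neighbourhood of it, with $\infty\in B^\circ$. Then $A$ is acyclic by duality and simply connected by general position, hence contractible. Still, $\partial A$ does not admit universal approximation, by Theorem 1. If the same manifold $A$ is embedded as one half of its double, then its boundary does, for leaky ReLU.*

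For the proof of Theorem 2, let $f$ be smooth on $M$ with $\min f=f(p)=0$ and $\max f\le k\in\mathbb N$. Identify a bounded tubular neighbourhood of $M$ with $M\times\mathbb R$ so that $x\in M$ has coordinates $(x,f(x))$, and $(x,t)\in A$ exactly when $t\le f(x)$. Put $J=\{p\}\times[1,k+1]\subset B^\circ$. The hypersurfaces $M\times\{t\}$ cut $M$ along the level sets of $f$. Our task is to replace them by nested spheres.

**Proposition 4.** *Let $n\geq5$, and let $A$ and $B$ be contractible. There are smooth closed $n$-balls $U_1\Subset\dots\Subset U_k\subset\mathbb R^n$ such that a point $(x,t)\in M\cup J$ lies in $U_l^\circ$ if $t\le l$, and outside $U_l$ if $t\geq l+1$.*

We find these balls with the following criterion, which is derived from classical engulfing theorems in the appendix.

**Proposition 5.** *For $n\geq5$ there is $c\in\mathbb N$ with the following property. Let $V_0\Subset\dots\Subset V_c\subset\mathbb R^n$ be compact smooth $n$-manifolds with connected, simply connected boundaries, such that each inclusion is zero on reduced homology. Then there is a smooth closed $n$-ball $U$ with $V_0\Subset U\Subset V_c$.*

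*Proof.* (Proposition 4) Choose regular values $t_1<\dots<t_\nu$ of $f$, with $2c+1$ of them in each interval $(l,l+1)$, $l=1,\dots,k$. The hypersurface $M\times\{t_i\}$ divides $S^n$ into a lower part $E_i\cong A$ and an upper part $E_i'\cong B$. Put
$$X_i=\{f<t_i\}\times\{t_i\}\subset B^\circ,\qquad X_i'=\{f>t_i\}\times\{t_i\}\subset A^\circ.$$
For a group $G$, write $\Gamma_1G=G$ and $\Gamma_{q+1}G=[\Gamma_qG,G]$. If $G$ is finitely generated, then $\Gamma_qG$ is normally generated by finitely many elements. Corners are rounded without mention.

*Step 1: handles.* We construct finite disjoint unions $P_i\subset(E_i'\cap B^\circ)\setminus(J\cup\{\infty\})$ of embedded 2-handles, attached to $E_i$ along $X_i$, such that:

(a) in each component $Y$ of $X_i$, the attaching circles normally generate $\Gamma_{\nu+1-i}\,\pi_1(Y)$;

(b) $E_i\cup P_i\Subset E_{i+1}\cup P_{i+1}$, and this inclusion is null-homotopic.

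Choose disjoint embedded circles as in (a) that miss $J$. We span them by discs, using downward induction on $i$. Since $n\geq5$, general position makes the discs for a given $i$ embedded, mutually disjoint, and disjoint from $J\cup\{\infty\}$. We let $P_i$ be a thin neighbourhood of them. For $i=\nu$, push each circle vertically up beyond $\max f$ and contract it there, using that $B$ is contractible.

For $i<\nu$, push each circle vertically up into a component $Y$ of $X_{i+1}$. There it represents a product $\prod_j[u_j,g_j]$ with $u_j\in\Gamma_{\nu-i}\,\pi_1(Y)$ and $g_j\in\pi_1(Y)$. By (a) for $i+1$, we have $u_j=\partial d_j$ for some $d_j\in\pi_2(Y\cup P_{i+1},Y)$. The element
$$\prod_jd_j\,(g_j\cdot d_j)^{-1}$$
has the pushed circle as its boundary, and its image in relative homology is zero. Adding the vertical annulus gives a disc in $B^\circ$ that meets $E_i$ only in the original circle and represents zero in $H_2(E_{i+1}\cup P_{i+1},E_{i+1})$. Push it slightly into the interior of $E_{i+1}\cup P_{i+1}$.

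As the $E_i$ are contractible, each $E_i\cup P_i$ is homotopy equivalent to a wedge of 2-spheres. Its group $\pi_2\cong H_2(E_i\cup P_i,E_i)$ is generated by the core discs. This proves (b).

Symmetrically, using that $A$ is contractible and upward induction, we obtain 2-handles $P_i'\subset E_i\cap A^\circ$ attached to $E_i'$ along $X_i'$ such that:

(a′) in each component $Y$ of $X_i'$, the attaching circles normally generate $\Gamma_i\,\pi_1(Y)$;

(b′) $E_{i+1}'\cup P_{i+1}'\Subset E_i'\cup P_i'$, and this inclusion is null-homotopic.

Set $Z_i=\overline{E_i\setminus P_i'}$ and $V_i=Z_i\cup P_i$. Near $B$ the set $V_i$ agrees with $E_i\cup P_i$, and near $A$ it agrees with $Z_i$. Hence (b) and (b′) give $Z_i\Subset Z_{i+1}$ and $V_i\Subset V_{i+1}$. Since all handles miss $M\cup J$,
$$V_i\cap(M\cup J)=E_i\cap(M\cup J).\tag{5}$$

*Step 2: homology.* Consider the exact sequence
$$\tilde H_j(Z_i)\to\tilde H_j(V_i)\to H_j(V_i,Z_i).$$
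By Alexander duality the left group is $\tilde H^{n-j-1}(E_i'\cup P_i')$, and by excision the right group is $\tilde H_j(E_i\cup P_i)$. Both identifications are natural in $i$. By (b′) and (b), passing from $i$ to $i+1$ induces zero on the two outer groups. Therefore $V_i\to V_{i+2}$ is zero on reduced homology.

*Step 3: fundamental group.* The connected manifold $\partial V_i$ arises from $M\times\{t_i\}\cong M$ by surgery on the attaching circles. Since $m\geq4$, the group $\Pi=\pi_1(\partial V_i)$ is the fundamental group of $M$ with 2-cells attached along these circles. As $A$ and $B$ are acyclic, $H_1(M)=0$, so $\Pi$ is perfect.

Cut this space along $f^{-1}(t_i)$. The pieces are glued along the components of this level set in the pattern of a finite tree, again because $H_1(M)=0$. By (a) and (a′), every piece has nilpotent fundamental group.

Consider a leaf with group $G$, and let $H\subset G$ be the image of the fundamental group of the component along which it is glued. The quotient of $G$ by the normal closure of $H$ is nilpotent, and is also a quotient of $\Pi$. It is therefore trivial, so $H[G,G]=G$. In a nilpotent group this implies $H=G$. By van Kampen's theorem, the group of the union of the leaf and its neighbour is a quotient of the neighbour's group, and hence nilpotent. Merging leaves repeatedly, we find that $\Pi$ is nilpotent. Since it is perfect, $\Pi=1$.

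*Step 4: balls.* If $t_i,\dots,t_{i+2c}$ are the values in $(l,l+1)$, apply Proposition 5 to $V_i,V_{i+2},\dots,V_{i+2c}$ to obtain $U_l$. These balls are nested, and (5) gives the assertion. $\square$

*Proof.* (Theorem 2) Necessity is Theorem 1.

*Reduction to diffeomorphisms.* By Hwang (2023, Section 3.2), every smooth diffeomorphism of $\mathbb R^n$ is a locally uniform limit of networks of width $n$ with activations $\sigma_\beta$, where $\beta>0$ may vary between layers. A fixed $\alpha$ suffices (compare Duan et al., 2022). Indeed, $\sigma_{1/\alpha}(t)=-\alpha^{-1}\sigma_\alpha(-t)$, so networks of width one realize every increasing piecewise linear function with finitely many pieces and slopes in $\alpha^{\mathbb Z}$. These approximate $\sigma_\beta$ locally uniformly.

It thus suffices to approximate each smooth $f$ on $M$ by the first coordinate of a diffeomorphism of $\mathbb R^n$. We use the disc theorem (Palais, 1960): two equally oriented smooth embeddings of a closed $n$-ball in the interior of a connected oriented $n$-manifold differ by a compactly supported diffeomorphism.

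*The case of a ball.* Let $A$ be a smooth ball. For $n\le3$ this follows from contractibility, by the theorems of Schoenflies and Alexander. After adding a constant and making a small error, we may assume that $f\le0$ and that $f$ vanishes near some point. After a diffeomorphism of $\mathbb R^n$, we may assume that $A$ is convex, lies in $\{0\le x_1\le\varepsilon\}$, and has a flat face in $\{x_1=0\}$ whose relative interior contains the support of $f$. Extend $f$ from this face by zero to a function $\tilde f$ on the hyperplane, and put
$$F(x)=x_1+\phi(x_1)\tilde f(x_2,\dots,x_n).$$
Here $\phi$ is smooth and non-increasing, with $\phi(0)=1$ and $\phi=0$ on $[\eta,\infty)$. For small $\eta>0$ we have $|F-f|\le\varepsilon$ on $M$. Since $\partial_1F\geq1$, the map $(F,x_2,\dots,x_n)$ is a diffeomorphism.

*The case $n\geq5$.* As $f$ may be multiplied by a large constant, it suffices to achieve an error of at most $7$ for every $f$ as in Proposition 4. Let $z_-\in U_1^\circ$ and $z_+\notin U_k$ be the endpoints of $J$. By the disc theorem there are product coordinates
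$$(\theta,h):S^n\setminus\{z_-,z_+\}\xrightarrow{\ \cong\ }S^m\times\mathbb R,\qquad U_l\setminus\{z_-\}=\{h\le l\}.$$
Reparametrizing the two ends, we arrange $0<h<k+1$ on $M$. Choose a subarc of $J$ that runs inside $\{0\le h\le k+1\}$ from $h=0$ to $h=k+1$ as $t$ increases. By Proposition 4, $|h-t|\le2$ on $M$ and on this subarc. Parametrize the subarc as $(\theta(u),h(u))$, where $u\in[0,k+1]$ is an increasing affine function of $t$. Then $|u-t|\le 2$, and so $|h(u)-u|\le4$.

Since $m\geq3$, a small perturbation makes $u\mapsto\theta(u)$ an embedding while the arc stays disjoint from $M$. Prolong the arc at both ends, with $\theta$ constant, to a line $\Lambda$ that misses $M$. Choose a smooth $b:S^m\to[-5,5]$ with $b(\theta(u))=u-h(u)$, and put $h'=h+b(\theta)$. Then $|h'-f|\le7$ on $M$.

In the coordinates $(\theta,h')$, the line $\Lambda$ is a graph over the $h'$-axis, and we may smooth it. Rotating the slices $S^m\times\{h'\}$ makes it vertical. Stereographic projection of the slices now gives a diffeomorphism
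$$\Psi:\Omega=S^n\setminus(\Lambda\cup\{z_-,z_+\})\to\mathbb R^n$$
with first coordinate $h'$.

The set $S^n\setminus\Omega$ is connected, misses $M$ and contains $z_+\in B^\circ$. Hence $A\subset\Omega$. After a diffeomorphism supported in $B^\circ$ we may assume $z_+=\infty$. Then $A$ lies in a smooth closed ball $Q\subset\Omega\subset\mathbb R^n$. By the disc theorem, combined with a reflection if necessary, $\Psi|_Q$ extends to a diffeomorphism of $\mathbb R^n$. $\square$

## 5 CONCLUSION

For networks of width $n$ with continuous monotonic activation, arbitrary boundary values can be approximated only if the domain and its exterior are both contractible. For leaky ReLU and $n\ne4$, nothing else is required. We have not determined whether contractibility suffices for $n=4$, where embedded discs and engulfing are unavailable. Nor do we claim sufficiency for ReLU, where the geometry of the domain may impose further conditions.

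## A APPENDIX

### PROOF OF PROPOSITION 5

We use three classical facts about an open set $O\subset\mathbb R^n$, $n\geq5$.

1. If a compact polyhedron $K\subset O$ of dimension $d\le n-3$ is null-homotopic in $O$, then $K$ lies in a compact polyhedron in $O$ that collapses to one of dimension at most $\max(0,2d-n+2)$ (Zeeman, 1966).
2. Let $O'\subset O$ be open with $(O,O')$ 2-connected. Let $R$ be a 2-dimensional polyhedron, closed in $O$, with $R\setminus O'$ compact. Then $R\subset\psi(O')$ for some compactly supported piecewise linear (PL) homeomorphism $\psi$ of $O$ (Stallings, 1962).
3. If $O$ is homeomorphic to $\mathbb R^n$, then it is diffeomorphic to $\mathbb R^n$ (Stallings, 1962).

We also use a consequence of the uniqueness of regular neighbourhoods. If a compact polyhedron $Y\subset O$ collapses to $K$, and $K$ lies in the interior of a PL $n$-ball in $O$, then $Y$ lies in the interior of such a ball too.

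*Proof.* By van Kampen's theorem, each $V_i$ and its complement in $S^n$ are simply connected.

Put $a_1=0$ and $a_{r+1}=2a_r+1$. We claim that $V_i\to V_{i+a_r}$ factors up to homotopy through an $r$-connected CW complex. This is clear for $r=1$. If it holds for $r$, we have maps
$$V_i\to Z\to V_{i+a_r}\to V_{i+a_r+1}\to Z'\to V_{i+a_{r+1}}$$
with $Z,Z'$ both $r$-connected. The map $Z\to Z'$ is zero on $H_{r+1}$, hence on $\pi_{r+1}$ by the Hurewicz theorem. It therefore extends over the $(r+1)$-connected complex obtained by attaching $(r+2)$-cells to $Z$ along generators of $\pi_{r+1}(Z)$. This proves the claim. With $a=a_n$, each inclusion $V_i\to V_{i+a}$ is thus null-homotopic. Set $c=1+na$.

For $1\le d\le n-3$ we have $\max(0,2d-n+2)<d$. Moreover, a finite subset of a connected open set lies in the interior of a PL ball in that set. Fact 1 and induction on the dimension therefore show that every compact polyhedron in $V_1^\circ$ of dimension at most $n-3$ lies in the interior of a PL ball in $V_c^\circ$.

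The pair $(V_1,\partial V_1)$ is 2-connected, since both spaces are simply connected and
$$H_2(V_1,\partial V_1)\cong H_1(S^n\setminus V_1^\circ)=0.$$
Triangulate $O=V_1^\circ$, let $R$ be the 2-skeleton, and let $O'$ be the interior of a collar of $\partial V_1$ that misses $V_0$. Fact 2 gives $\psi$ with $\psi(V_0)\cap R=\emptyset$.

Choose a finite subcomplex $\Sigma$ containing $\psi(V_0)$. Let $K$ be the subcomplex of its barycentric subdivision spanned by the barycentres of simplices of dimension at least $3$. Then $\dim K\le n-3$. Every compact subset of $\Sigma\setminus R$ lies in a regular neighbourhood of $K$ in $\Sigma$, and this neighbourhood collapses to $K$. Hence $\psi(V_0)$ lies in the interior of a PL ball in $V_c^\circ$. Extending $\psi$ by the identity and applying its inverse, we get the same for $V_0$.

By Fact 3, the interior of this ball is diffeomorphic to $\mathbb R^n$. It therefore contains a smooth closed ball $U$ with $V_0\subset U^\circ$. $\square$
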